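# Removing the Improper Solutions of Lipschitz Semismooth Multiobjective Problems by One Ekeland-Type Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract** The Ekeland variational principle for proper solutions perturbs a vector problem so that one point becomes properly efficient. We ask whether a single small perturbation can make every efficient solution proper. We show that it can for Lipschitz semismooth objectives in finitely many variables, a solid pointed polyhedral ordering cone and a closed convex or semialgebraic feasible set, provided an approximate Henig proper solution exists. If the feasible set is also compact and the objective is $L$-Lipschitz, then for each $k\le L$ a $k$-Lipschitz perturbation does this and bounds the local trade-offs at all efficient solutions by a constant multiple of $(L/k)^2$. The exponent 2 is optimal, already for convex problems with two variables and three criteria. Semismoothness cannot be replaced by differentiability: a differentiable Lipschitz problem on an interval can keep uncountably many improper solutions under all small Lipschitz perturbations.

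**Keywords** Ekeland variational principle · proper efficiency · dilating cones · semismooth mappings · multiobjective optimization

**Mathematics Subject Classification (2020)** 90C29 · 49J52 · 58E30 · 90C31

## 1 Introduction

The Ekeland variational principle (EVP) [8] replaces a minimization problem by a nearby one with a unique, sharp solution. In the scalar case it therefore describes the whole solution set of the perturbed problem. A vector problem usually has a continuum of efficient solutions, and vector principles and well-posedness theorems such as those in [9,20] describe only one of them.

This matters for proper efficiency [11,13], whose purpose is to exclude solutions with unbounded trade-offs. Hai, Huerga, Khanh and Novo [12] start from an approximate Henig proper solution. Using the dilating cones $D_\rho$ of Kaliszewski [17], they find a nearby point $x_\lambda$ that is an exact proper solution for $f+k_\lambda d(\cdot,x_\lambda)y_0$ (see [12, Corollary 1 and Remark 11(b)]). Other efficient solutions of this perturbed problem may still be improper. Can the perturbation be corrected so that none is? If so, how large can $\rho$ be?

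The absence of improper solutions is known for special structures, such as linear problems [14] and linear fractional problems on polytopes [6]. For general problems there are theorems on the density of proper points [2,10], on their existence [15], and on generic properties of the set of minimal values [23]. We know of no earlier result that removes all improper solutions by a perturbation with small Lipschitz constant.

We prove that this is possible for Lipschitz semismooth objectives on $\mathbb R^m$, under a mild condition on the feasible set, whenever an approximate proper solution exists. A correction with Lipschitz constant $k$ also makes every efficient solution locally efficient for $D_\rho$, with $\rho$ of order $k^2$. One might expect order $k$, which is what we obtain for unconstrained $C^1$ problems. However, order $k^2$ cannot be improved even for convex problems. Our assumptions are stronger than those in [12], and some strengthening is unavoidable, because the conclusion fails for a differentiable Lipschitz objective.

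Section 2 fixes the setting. Section 3 contains the main construction, a perturbation that keeps the descent rate away from zero at every point. Section 4 derives the EVP, and Section 5 gives the counterexamples. Section 6 treats problems on metric spaces with a closed, lower bounded upper image that is convex or semialgebraic. Section 7 concludes.

## 2 Preliminaries

The Euclidean norm is $|\cdot|$, and $d(x,M)$ is the distance from $x$ to $M\subset\mathbb R^m$, with $d(x,\emptyset)=\infty$. The contingent cone to $M$ at $x\in M$ is $T(M,x)$. By taking almost nearest points one sees that
$$\liminf_{r\downarrow0}\frac{d(x+rv,M)}{r}\ge d(v,T(M,x)).\tag{1}$$

The space $\mathbb R^n$ is ordered by a solid pointed cone $D=\{y: a_i\cdot y\ge0,\ i=1,\dots,p\}$, where the $a_i\ne0$ are the rows of a matrix $A$. We fix $y_0\in\operatorname{int}D$ and scale the rows so that $a_i\cdot y_0=1$. For $\rho\ge0$ put
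$$\xi=\sum_i a_i,\qquad \|y\|=\max_i|a_i\cdot y|,\qquad \varphi(y)=\max_i a_i\cdot y,\qquad \varphi_\rho(y)=\frac{\varphi(y)+\rho\,\xi\cdot y}{1+p\rho}.$$
Lipschitz constants of mappings into $\mathbb R^n$ refer to the norm $\|\cdot\|$, for which $\|y_0\|=1$ and $\varphi$ is 1-Lipschitz. Each $\varphi_\rho$ is sublinear and satisfies $\varphi_\rho(y+ty_0)=\varphi_\rho(y)+t$. The Kaliszewski cones $D_\rho=\{y:\varphi_\rho(-y)\le0\}$ increase with $\rho$, we have $D_0=D$, and
$$y\in-D_\rho\ \Longrightarrow\ \varphi(y)\le p\rho\|y\|.\tag{2}$$

We study the problem
$$\text{Minimize } f(x)\ \text{ subject to } x\in S.\tag{MOP}$$

**Definition 1** A point $\bar x\in S$ is *efficient* for $D_\rho$, written $\bar x\in\mathrm E(f,S,D_\rho)$, if $f(S)-f(\bar x)$ does not meet $-D_\rho\setminus\{0\}$. It is *weak efficient* for $D_\rho$ if this set does not meet $-\operatorname{int}D_\rho$. The *local* notions are obtained by intersecting $S$ with a neighbourhood of $\bar x$. When no cone is named, $D$ is meant. The set of *Henig proper* solutions is
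$$\mathrm{He}(f,S,D)=\bigcup_{\rho>0}\mathrm E(f,S,D_\rho).$$
The remaining efficient solutions are *improper*.

This agrees with the usual definition by [17, Lemma 3.7]. For $D=\mathbb R^n_+$, efficiency for $D_\rho$ with $\rho$ small corresponds to a trade-off bound of order $1/\rho$. In all examples, $A$ is the identity and $y_0=(1,\dots,1)$.

*Example 1* Let $f(t)=((t-1)^2,(t+1)^2)$ on $S=[-2,2]$, and let $G=f+h$, where $h:S\to\mathbb R^2$ has Lipschitz constant less than 1. The minimizers of $G_1$ lie in $(1/2,3/2)$, where $G_2$ increases with slope at least 2. The smallest of them is efficient, and it is improper if $h_1$ is differentiable there.

So, to remove the improper solutions, $h_1$ must fail to be differentiable somewhere in $(1/2,3/2)$. By symmetry, so must $h_2$ in $(-3/2,-1/2)$. This excludes smooth perturbations, a single term $k|\cdot-x_\lambda|y_0$, and perturbations along a boundary direction of $D$.

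Let $\partial f$ be Clarke's generalized Jacobian [7]. It is upper semicontinuous with compact values, and $f'(x;v)\in\partial f(x)v$ whenever the directional derivative exists.

**Definition 2** ([18,19]) A locally Lipschitz, directionally differentiable mapping $f:\mathbb R^m\to\mathbb R^n$ is *semismooth* if, for every $x$,
$$\max_{J\in\partial f(z)}\|f(z)-f(x)-J(z-x)\|=o(|z-x|)\quad\text{as }z\to x.$$

This class contains $C^1$ mappings, mappings with convex components, and locally Lipschitz semialgebraic mappings [4]. It is stable under sums, compositions and finite maxima.

**Definition 3** Let $\gamma\ge1$. A nonempty closed set $S\subset\mathbb R^m$ is *$\gamma$-admissible* if there is a $\gamma$-Lipschitz semismooth function $\Delta\ge d(\cdot,S)$ that vanishes on $S$.

*Remark 1* Nonempty closed sets that are convex or semialgebraic are 1-admissible, with $\Delta=d(\cdot,S)$. A nonempty set $\{x:g(x)\in-K\}$, with $K$ a polyhedral cone and $g$ Lipschitz and semismooth, is admissible if it has a global error bound $d(x,S)\le\mathrm{const}\cdot d(g(x),-K)$.

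For a Lipschitz mapping $G:\mathbb R^m\to\mathbb R^n$, the *descent rate* at $x$ is
$$\sigma_G(x)=\liminf_{z\to x}\frac{\varphi(G(z)-G(x))}{|z-x|}=\inf_{|v|=1}\ \liminf_{r\downarrow0}\frac{\varphi(G(x+rv)-G(x))}{r}.\tag{3}$$
For $n=1$ this is the steepest descent rate studied in [22]. Its positivity is strict local efficiency of order one in the sense of [16]. Adding a term $o(|z-x|)$ to $G(z)$ does not change $\sigma_G(x)$.

## 3 A gap in the descent rate of semismooth mappings

We split $\mathbb R^m$ into $m+1$ strata along which $f$ is almost linear, and then perturb $f$ near one stratum at a time.

**Definition 4** Let $f$ be Lipschitz and directionally differentiable on an open set $U$. A set $M\subset U$ is *$\delta$-flat* for $f$ if it is covered by open sets $W\subset U$ with the following property. There are a subspace $V\subset\mathbb R^m$ and a linear mapping $J$ such that, for all $x\in M\cap W$,

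(a) $\|f'(x;v)-Jv\|\le\delta|v|$ for all $v\in V$;

(b) $d(v,V)\le\delta|v|$ for all $v\in T(M,x)$.

The next lemma adapts the classification of singular points of convex functions by the size of the subdifferential [1]. It is essential that the number of strata does not depend on $\delta$.

**Lemma 1** *Let $f:\mathbb R^m\to\mathbb R^n$ be Lipschitz and semismooth, and let $0<\delta<1$. There are closed sets $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_m=\mathbb R^m$ such that each $M_j=Z_j\setminus Z_{j-1}$ is $\delta$-flat for $f$ in $U_j=\mathbb R^m\setminus Z_{j-1}$.*

*Proof* Consider the uniformly bounded seminorms
$$q_x(v)=\max\{\|Jv-J'v\|:J,J'\in\partial f(x)\}.$$
Semismoothness gives $q_z(z-x)=o(|z-x|)$ as $z\to x$. The functions
$$s_j(x)=\inf_{\dim V=j}\ \max\{q_x(v):v\in V,\ |v|\le1\},\qquad j=0,\dots,m,$$
are upper semicontinuous. Put $\delta_j=(\delta/2)^{m+1-j}$ and, for $j<m$, define the closed set $Z_j=\bigcup_{i=1}^{j+1}\{s_i\ge\delta_i\}$. On $M_j$ we have $s_j<\delta_j$ and, if $j<m$, also $s_{j+1}\ge\delta_{j+1}$.

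Fix $\bar x\in M_j$ and $J\in\partial f(\bar x)$. Choose a $j$-dimensional subspace $V$ on whose unit ball $q_{\bar x}<\delta_j$. By upper semicontinuity, $\bar x$ has an open neighbourhood $W\subset U_j$ such that
$$q_x(v)\le\delta_j|v|,\qquad\|J'v-Jv\|\le\delta_j|v|\qquad(x\in W,\ J'\in\partial f(x),\ v\in V).$$
This proves (a).

For (b), let $x\in M_j\cap W$ and let $v\in T(M_j,x)$ be a unit vector with $t=d(v,V)>0$. In particular $j<m$. Take $x_l\in M_j\cap W$ with $x_l\to x$ and $(x_l-x)/|x_l-x|\to v$. Then $q_{x_l}(v)\to0$. If $w\in V$ and $|w+\mu v|\le1$, then $|\mu|\le1/t$ and $|w|\le2/t$. Testing $s_{j+1}$ on $V+\mathbb Rv$ gives
$$\delta_{j+1}\le s_{j+1}(x_l)\le\frac{2\delta_j+q_{x_l}(v)}{t}.$$
In the limit, $t\le2\delta_j/\delta_{j+1}=\delta$. ∎

**Lemma 2** *There is $\kappa\in(0,1)$, depending only on $m$, with the following property. For every compact subset $\Sigma$ of the unit sphere of $\mathbb R^m$ and every continuous $\psi:\Sigma\to\mathbb R$, there is a sublinear function $N$ such that $\kappa|v|\le N(v)\le|v|$ for all $v$ and*
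$$\Big|\min_{v\in\Sigma}\big(\psi(v)+N'(x;v)\big)\Big|\ge\kappa\quad\text{for all }x\in\mathbb R^m,$$
*where $\min\emptyset=+\infty$.*

*Proof* Let $N_0(v)=\frac12\max_i|v_i|$. As $x$ varies, $N_0'(x;\cdot)$ runs through finitely many functions $N_1,\dots,N_s$. Put $r_i=4^{-i}/(2\sqrt m)$ and $\kappa=r_s/3$. If $\Sigma=\emptyset$, take $N=N_0$. Otherwise consider the 1-Lipschitz functions
$$\mu_i(z)=\min_{v\in\Sigma}\big(\psi(v)+N_i(v)+z\cdot v\big).$$
Start with $z_0=0$. If $|\mu_i(z_{i-1})|\ge r_i$, put $z_i=z_{i-1}$. If not, put $z_i=z_{i-1}-2r_iv$, where $v$ attains $\mu_i(z_{i-1})$; then $\mu_i(z_i)\le-r_i$.

Since $|z_s-z_i|\le2r_i/3$, we obtain $|\mu_i(z_s)|\ge r_i/3\ge\kappa$ for $i=1,\dots,s$, and $|z_s|\le1/(3\sqrt m)$. Hence $N(v)=N_0(v)+z_s\cdot v$ has the required properties. ∎

The next proposition treats one stratum. Its first step puts the tangential directions in general position on a fine mesh, in the spirit of Thurston's jiggling [21]. Its second step switches a transversal penalty on or off at each point. That step is related to the extension of Baire one functions with nontangential limits [3].

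**Proposition 1** *Let $0<\nu\le1/2$. Let $F:\mathbb R^m\to\mathbb R^n$ be 2-Lipschitz, and directionally differentiable on an open set $U$. Let $M$ be closed in $U$ and $(\kappa\nu/10)$-flat for $F$. Let $\omega:\mathbb R^m\to[0,\infty)$ be $\nu$-Lipschitz and positive on $U$. Then there is a $2\nu$-Lipschitz function $h$ with $0\le h\le\omega$ and*
$$|\sigma_{F+hy_0}(x)|\ge\kappa\nu^2/48\quad\text{for all }x\in M.$$

*Proof* We may assume $M\ne\emptyset$. Put
$$c=\kappa\nu/2,\qquad\delta=c/5,\qquad b=c\nu/24=\kappa\nu^2/48.$$

*Step 1: tangential directions.* Let $R(x)=\min\{1,\sup_W d(x,\mathbb R^m\setminus W)\}$, where $W$ runs over the sets in Definition 4. The function $R$ is 1-Lipschitz and positive on $M$. Choose $\Gamma\subset M$, locally finite in $U$, such that
$$d(x,\Gamma)\le\min\{\kappa R(x)/4,\ \omega(x)\}\quad\text{for all }x\in M.$$
To do so, take a locally finite cover of $U$ by compact cubes in $U$, and a sufficiently fine finite net in the part of $M$ in each cube.

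For $z\in\Gamma$ choose $W_z,V_z,J_z$ as in Definition 4, with $W_z$ containing the ball of radius $R(z)/2$ about $z$. Let $N_z$ be given by Lemma 2 for the unit sphere of $V_z$ and $\psi(v)=\varphi(J_zv)/\nu$. Define
$$h_1(x)=\nu\inf_{z\in\Gamma}N_z(x-z),\qquad F_1=F+h_1y_0.$$
The function $h_1$ is nonnegative and $\nu$-Lipschitz. On $M$ it satisfies $h_1<\omega$ and $h_1\le\nu\kappa R/4$.

Fix $x\in M$. Only finitely many $z\in\Gamma$ satisfy $|x-z|\le R(x)/3$, and all the others have $N_z(x-z)\ge\kappa R(x)/3$. Thus the infimum is attained at finitely many *active* points $z$, and near $x$ only these matter. An active $z$ satisfies $|x-z|\le R(x)/4$. Hence $|x-z|\le R(z)/3$, and $x\in W_z$. It follows that $F_1$ is directionally differentiable at $x$ and
$$\varphi(F_1'(x;v))=\min_{z\text{ active}}\pi_z(v),\qquad\text{where }\ \pi_z(v)=\varphi(F'(x;v))+\nu N_z'(x-z;v).$$

Each $\pi_z$ is positively homogeneous and 3-Lipschitz. By (a) and Lemma 2, its minimum on the unit sphere of $V_z$ is either at most $-2c+\delta$ or at least $2c-\delta$. In the second case, (b) gives, for every unit vector $v\in T(M,x)$,
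$$\pi_z(v)\ge(2c-\delta)(1-\delta)-3\delta\ge2c-5\delta=c.$$
Therefore each $x\in M$ satisfies
$$\sigma_{F_1}(x)\le-c\qquad\text{or}\qquad\varphi(F_1'(x;v))\ge c|v|\ \text{ for all }v\in T(M,x).\tag{4}$$

*Step 2: transversal directions.* On $M$, the function $\sigma_{F_1}$ is the pointwise limit, as $l\to\infty$, of the continuous functions
$$x\mapsto l\min_{|v|=1}\varphi\big(F_1(x+v/l)-F_1(x)\big).$$
So $\{\sigma_{F_1}>-2b\}$ and $\{\sigma_{F_1}<-b\}$ are $F_\sigma$ subsets of $M$, and they cover $M$. List the closed pieces of both sets in one sequence, and remove from each piece its predecessors. This yields a partition of $M$ into $F_\sigma$ sets
$$P\subset\{\sigma_{F_1}>-2b\},\qquad Q\subset\{\sigma_{F_1}<-b\}.$$
Since $M$ is $\sigma$-compact, $P$ and $Q$ are increasing unions of compact sets $P_l$ and $Q_l$. Put $r_l=\min\{1,\operatorname{dist}(P_l,Q_l)\}/l>0$ and
$$K_l=\big\{z:d(z,Q_l)\le\min\{r_l,\ l\,d(z,M)\}\big\},\qquad M'=M\cup\bigcup_lK_l.$$
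Each $K_l$ is compact, and $K_l\cap M=Q_l$. Define $h_2=\nu\,d(\cdot,M')$ and $F_2=F_1+h_2y_0$.

Let $x\in Q$. If $x\in Q_l$ and $|z-x|\le r_l$, then either $z\in K_l$ or $d(z,M)<|z-x|/l$. Since $l$ can be arbitrarily large, $h_2(z)=o(|z-x|)$. Thus $\sigma_{F_2}(x)=\sigma_{F_1}(x)<-b$.

Let $x\in P$. We claim that $T(M',x)=T(M,x)$. Suppose that $z_i\to x$ with $z_i\in K_{l_i}$. As $x$ lies in no $K_l$, we have $l_i\to\infty$, so $x\in P_{l_i}$ for large $i$. A point $z_i'\in Q_{l_i}\subset M$ nearest to $z_i$ then satisfies
$$|z_i-z_i'|\le r_{l_i}\le|z_i'-x|/l_i.$$
Hence $|z_i-z_i'|=o(|z_i-x|)$, which proves the claim.

Since $\sigma_{F_1}(x)>-2b>-c$, the second alternative in (4) holds at $x$. Take a unit vector $v$ and put $t=d(v,T(M,x))$. Then $\varphi(F_1'(x;v))$ is at least $c(1-t)-3t$, and also at least $-2b$. By (1) and the claim,
$$\liminf_{r\downarrow0}\frac{\varphi(F_2(x+rv)-F_2(x))}{r}\ge\max\{c-4t,\,-2b\}+\nu t.$$
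The right side is at least $c/2\ge b$ if $t\le c/8$, and at least $c\nu/8-2b=b$ otherwise. By (3), $\sigma_{F_2}(x)\ge b$.

Finally, $h=\min\{h_1+h_2,\omega\}$ equals $h_1+h_2$ near $M$, so it has all the stated properties. ∎

Between two strata we use a standard smoothing argument.

**Lemma 3** *Let $h:\mathbb R^m\to\mathbb R$ be $\Lambda$-Lipschitz, let $\omega\ge0$ be continuous, and let $\nu>0$. There is a $(\Lambda+\nu)$-Lipschitz function $g$ with $|g-h|\le\omega$ that is smooth on $O=\{\omega>0\}$.*

*Proof* Take a smooth locally finite partition of unity $(\chi_i)_{i\ge1}$ on $O$ with compact supports. Take mollifications $h_i$ of $h$ so close to $h$ that $|h_i-h|\le\omega$ and $|h_i-h|\,|\nabla\chi_i|\le2^{-i}\nu$ on the support of $\chi_i$. Let $g=\sum\chi_ih_i$ on $O$ and $g=h$ elsewhere. Then $|g-h|\le\omega$, so $g$ is continuous. On $O$,
$$|\nabla g|=\Big|\sum\chi_i\nabla h_i+\sum(h_i-h)\nabla\chi_i\Big|\le\Lambda+\nu.$$
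For a segment not contained in $O$, the Lipschitz bound follows by splitting it at its first and last points outside $O$. ∎

**Theorem 1** *There is $c_m>0$, depending only on $m$, with the following property. Let $f:\mathbb R^m\to\mathbb R^n$ be $L$-Lipschitz and semismooth, let $0<k\le L$ and let $\eta>0$. Then there is a $k$-Lipschitz function $h:\mathbb R^m\to[-\eta,\eta]$ such that*
$$|\sigma_{f+hy_0}(x)|\ge c_m\frac{k^2}{L}\quad\text{for all }x\in\mathbb R^m.$$

*Proof* By scaling, assume $L=1$. Put $\nu=k/(3m+3)$ and apply Lemma 1 with $\delta=\kappa\nu/20$. Let $U_{m+1}=\emptyset$, $\theta=\min\{\nu/2,\ \eta/(2m+2)\}$ and
$$\omega_j=\theta\min\{1,d(\cdot,Z_{j-1})\}^2,\qquad j=0,\dots,m+1.$$
We construct $3\nu$-Lipschitz functions $g_0,\dots,g_m$ such that $g_j$ is smooth on $U_{j+1}$, $|g_j|\le2\omega_j$, and $f_j=f+(g_0+\dots+g_j)y_0$ satisfies
$$|\sigma_{f_j}|\ge\kappa\nu^2/48\quad\text{on }Z_j.\tag{5}$$

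Start from $f_{-1}=f$, and suppose that $f_{j-1}$ has been constructed. It is 2-Lipschitz, and $f_{j-1}-f$ is smooth on $U_j$. Near any point of $M_j$, add the derivative of $f_{j-1}-f$ at that point to $J$, and shrink $W$. This shows that $M_j$ is $(\kappa\nu/10)$-flat for $f_{j-1}$.

Proposition 1, applied with $U_j$, $M_j$ and $\omega_j$, gives a function $\tilde g_j$. Lemma 3, applied with $\omega_{j+1}\le\omega_j$, turns it into $g_j$. At $x\in M_j$ we have $g_j(z)-\tilde g_j(z)=O(|z-x|^2)$, and at $x\in Z_{j-1}$ we have $g_j(z)=O(|z-x|^2)$. Such terms do not change the descent rate, so (5) holds.

The theorem follows with $h=g_0+\dots+g_m$ and $c_m=\kappa/(432(m+1)^2)$. ∎

*Remark 2* (a) For $n=1$, every point is either a sharp local minimizer of $f+h$ or a point of linear descent, with a uniform rate in both cases.

(b) If $f$ is $C^1$, then $M=\mathbb R^m$ is $\delta$-flat for every $\delta$. In this case (4) alone gives a gap of order $k$. The second factor of $k$ comes from Step 2.

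## 4 An EVP for all efficient solutions

Constraints are handled by exact penalization, as in [7].

**Theorem 2** *Let $f:\mathbb R^m\to\mathbb R^n$ be $L$-Lipschitz and semismooth, let $S$ be $\gamma$-admissible, and let $0<k\le L$ and $\eta>0$. There is a $k$-Lipschitz function $h:\mathbb R^m\to[-\eta,\eta]$ such that $G=f+hy_0$ has the following properties.*

(i) *Every local weak efficient solution of $G$ on $S$ is locally efficient for $D_{\bar\rho}$, where*
$$\bar\rho=\frac{c_m}{9p\gamma}\Big(\frac kL\Big)^2.$$

(ii) *Suppose that $\varphi_{\rho_0}\circ f$ has bounded sublevel sets in $S$ for some $\rho_0>0$, as happens when $S$ is compact. Then*
$$\mathrm E(G,S,D)=\mathrm{He}(G,S,D)\ne\emptyset.$$

*Proof* Apply Theorem 1 to the $3\gamma L$-Lipschitz semismooth mapping $f+2L\Delta y_0$. With the resulting $h$, put $\hat G=G+2L\Delta y_0$. Note that $G$ is $2L$-Lipschitz.

(i) Let $\bar x$ be a local weak efficient solution. For $z$ near $\bar x$, let $z'$ be a nearest point of $S$. Then
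$$\varphi(\hat G(z)-\hat G(\bar x))\ge\varphi(G(z')-G(\bar x))-2L\,d(z,S)+2L\Delta(z)\ge0.$$
Thus $\sigma_{\hat G}(\bar x)\ge0$, and Theorem 1 forces $\sigma_{\hat G}(\bar x)\ge c_mk^2/(3\gamma L)$. For $x\in S\setminus\{\bar x\}$ near $\bar x$ we obtain
$$\varphi(G(x)-G(\bar x))>\frac{2c_mk^2}{9\gamma L}|x-\bar x|\ge p\bar\rho\,\|G(x)-G(\bar x)\|.$$
By (2), $G(x)-G(\bar x)\notin-D_{\bar\rho}$.

(ii) Since $h$ is bounded, $\varphi_{\rho_0}\circ G$ has compact sublevel sets in $S$. It therefore has a minimizer, which is efficient because $\varphi_{\rho_0}<0$ on $-D\setminus\{0\}$.

Suppose that $\bar x$ is efficient and improper. Then there are $x_l\in S$ with
$$0\ne G(x_l)-G(\bar x)\in-D_{1/l}.$$
For large $l$ we have $\varphi_{\rho_0}(G(x_l))\le\varphi_{\rho_0}(G(\bar x))$, so a subsequence converges to some $x^*\in S$. By (2), $\varphi(G(x^*)-G(\bar x))\le0$. As $\bar x$ is efficient, $G(x^*)=G(\bar x)$, and so $x^*$ is efficient too. But the points $x_l$ show that $x^*$ is not locally efficient for $D_{\bar\rho}$, contrary to (i). ∎

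We now replace coercivity by the existence of an approximate proper solution, that is, of a point $x_0\in S$ such that, for some $\rho_0,\varepsilon>0$,
$$\varphi_{\rho_0}(f(x)-f(x_0))\ge-\varepsilon\quad\text{for all }x\in S.\tag{6}$$
This is Henig $(C,\varepsilon)$-proper efficiency for $C=y_0+D$. The other sets $C$ allowed in [12, Theorem 3] lead to (6) with a rescaled error, by formula (12) of that paper.

**Theorem 3** *Let $f:\mathbb R^m\to\mathbb R^n$ be $L$-Lipschitz and semismooth, let $S$ be $\gamma$-admissible, and let $x_0\in S$ satisfy (6). Let $\lambda>0$, $k_\lambda=\varepsilon/\lambda$ and $0<k\le L$. There are $x_\lambda\in S$ and a $k$-Lipschitz function $h$ such that, for*
$$G=f+\big(k_\lambda|\cdot-x_\lambda|+h\big)y_0,$$

(i) *$|x_\lambda-x_0|\le\lambda$ and $\varphi_{\rho_0}(f(x_\lambda)-f(x_0))\le-k_\lambda|x_\lambda-x_0|$;*

(ii) *$x_\lambda\in\mathrm E(G,S,D_{\rho_0})$;*

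(iii) *$\mathrm E(G,S,D)=\mathrm{He}(G,S,D)$;*

(iv) *every local weak efficient solution of $G$ on $S$ is locally efficient for $D_{\bar\rho}$, where $\bar\rho=c_mk^2/\big(324\,p\gamma(L+k_\lambda)^2\big)$.*

*Proof* As in [12], apply the scalar EVP to $\psi(x)=\varphi_{\rho_0}(f(x)-f(x_0))$ on $S$. It gives a point $x_\lambda$ that satisfies (i) and
$$\varphi_{\rho_0}(f(x)-f(x_\lambda))\ge\psi(x)-\psi(x_\lambda)\ge-k_\lambda|x-x_\lambda|\qquad(x\in S).$$
The mapping $\tilde f=f+(k_\lambda+2k/3)|\cdot-x_\lambda|y_0$ is semismooth and $2(L+k_\lambda)$-Lipschitz, and
$$\varphi_{\rho_0}(\tilde f(x)-\tilde f(x_\lambda))\ge\tfrac{2k}3|x-x_\lambda|\qquad(x\in S).$$
So $\varphi_{\rho_0}\circ\tilde f$ has bounded sublevel sets in $S$. Theorem 2 gives a $(k/3)$-Lipschitz function $h_0$ such that $G=\tilde f+h_0y_0$ satisfies (iii) and (iv). Put $h=\frac{2k}3|\cdot-x_\lambda|+h_0$. Finally, $\varphi_{\rho_0}(G(x)-G(x_\lambda))\ge\frac k3|x-x_\lambda|$ on $S$, which proves (ii). ∎

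## 5 Sharpness of the assumptions and of the trade-off bound

The counterexamples in this section allow arbitrary vector perturbations, not only those along $y_0$. First, the uniform bound in Theorem 2(i) cannot be made global.

*Example 2* Let $f(t)=(t,t-2t^2)$ on $[0,1]$, and let $G=f+h$, where $h$ has Lipschitz constant less than $1/2$. Then $G_1$ increases with slope at least $1/2$, $G_2$ increases on $[0,1/8]$, and $G_2(1)<G_2(0)$. For small $\alpha>0$, the first point $t$ with $G_2(t)=G_2(0)-\alpha$ is efficient and exceeds $1/8$. Moving from $t$ to $0$ gains at least $1/16$ in $G_1$ and loses $\alpha$ in $G_2$. So no single $\rho>0$ makes all efficient solutions globally efficient for $D_\rho$.

The two main examples use a theorem of Zahorski (see [5, Chapter 2]). It states that if an $F_\sigma$ set $E\subset\mathbb R$ has density one at each of its points, then there is an approximately continuous, upper semicontinuous function $\zeta_0:\mathbb R\to[0,1]$ with $\{\zeta_0>0\}=E$.

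Take a nowhere dense compact subset of $[0,1]$ of measure greater than $3/4$. Let $E$ be an $F_\sigma$ subset of it that has the same measure and consists of density points. For large $l$, the function $\zeta=\min\{1,l\zeta_0\}-\frac12$ is upper semicontinuous and satisfies
$$|\zeta|\le\tfrac12,\qquad\zeta=-\tfrac12\ \text{ on a dense open set }O,\qquad\int_0^1\zeta\ge\tfrac14.\tag{7}$$
Since $\zeta$ is bounded and approximately continuous, every point is a Lebesgue point of $\zeta$.

**Lemma 4** *Let $H:[0,1]\to\mathbb R$ be continuous, with $H(1)<H(0)$, and suppose that $H$ is strictly decreasing on no interval. Then uncountably many $t\in(0,1)$ satisfy*
$$H(t')>H(t)\ \text{ for all }t'\in[0,t),\qquad\liminf_{t'\uparrow t}\frac{H(t')-H(t)}{t-t'}=0.\tag{8}$$

*Proof* For $y\in I=(H(1),H(0))$, let $\tau(y)$ be the first point at which $H=y$. It satisfies the first condition in (8). The function $\tau$ is strictly decreasing and right continuous. If $\tau$ were continuous on an interval, then $H$ would be strictly decreasing on the image interval. Hence the jumps of $\tau$ are dense in $I$.

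At a jump $\bar y$ there is $\alpha>0$ with $\tau(y)\ge\tau(\bar y)+\alpha$ for all $y<\bar y$. For $y\in I\cap(\bar y-\alpha/l,\bar y)$, the choice $t'=\tau(\bar y)$ shows that
$$\inf_{t'<\tau(y)}\frac{H(t')-y}{\tau(y)-t'}<\frac1l.$$
For each $l$, this inequality thus holds on a dense open subset of $I$. By Baire's theorem the infimum is zero for uncountably many $y$. The quotient is positive and continuous on $[0,\tau(y))$, so it can approach zero only as $t'\uparrow\tau(y)$. ∎

**Theorem 4** *The mapping $f(t)=\big(t,-\int_0^t\zeta\big)$ is 1-Lipschitz and everywhere differentiable. For every $h:[0,1]\to\mathbb R^2$ with Lipschitz constant less than $1/4$, the mapping $f+h$ has uncountably many improper efficient solutions on $[0,1]$ with respect to $\mathbb R^2_+$.*

*Proof* Differentiability holds because every point is a Lebesgue point of $\zeta$. Let $G=f+h$. The function $G_1$ increases with slope at least $3/4$. By (7), $G_2$ increases on each interval in $O$, and $G_2(1)<G_2(0)$. So Lemma 4 applies to $H=G_2$.

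Each point $t$ that it provides is efficient. Moreover, there are $r_l\downarrow0$ such that $G(t-r_l)-G(t)$ has first component at most $-3r_l/4$ and second component $o(r_l)$. For every $\rho>0$, these vectors eventually lie in $-\operatorname{int}D_\rho$. Hence $t$ is improper. ∎

The derivative of a convex function of one variable cannot behave like $\zeta$. However, $\zeta$ can be the normal derivative of a convex function of two variables along a line. This gives the matching bound for Theorem 2(i).

**Theorem 5** *Let $0<k\le1/60$, $S=[0,1]^2$ and $D=\mathbb R^3_+$. There is a 2-Lipschitz mapping $f:\mathbb R^2\to\mathbb R^3$ with convex components and the following property. For every $k$-Lipschitz mapping $h:S\to\mathbb R^3$, some efficient solution of $f+h$ on $S$ is not locally weak efficient for $D_{100k^2}$.*

*Proof* Define
$$w(t,s)=\sup_{0\le\tau\le1}\{s\zeta(\tau)-k^2(t-\tau)^2\},$$
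$$f(t,s)=\big(k^2t^2+w(t,s)+s+20kt,\ \ -s-20kt,\ \ t\big).$$
The first component is a supremum of affine functions with gradients $(2k^2\tau+20k,\ 1+\zeta(\tau))$. So $f$ is 2-Lipschitz and has convex components. On $S$ we have $w(t,0)=0$ and $w(t,s)\ge-s/2$.

*Choice of the solution.* Let $G=f+h$, and put
$$\beta(t)=-G_2(t,0),\qquad\chi(t)=G_1(t,0)+G_2(t,0).$$
Almost everywhere, $19k\le\beta'\le21k$ and $|\chi'|\le3k$. Define
$$H(t)=\chi(t)-\int_0^t\zeta\beta'+60k^2t.$$
By (7), $H'\ge-3k+9.5k>0$ almost everywhere on $O\cap[0,1]$, and $H(1)-H(0)\le3k-4.5k+k<0$. Lemma 4 gives $t\in(0,1)$ satisfying (8). Put $\bar x=(t,0)$.

For $z=(t',s)\in S$ with $t'<t$, write
$$r=t-t',\qquad B=\beta(t)-\beta(t')\in[19kr,21kr],\qquad\bar\zeta=\frac1B\int_{t'}^t\zeta\beta'\in[-\tfrac12,\tfrac12].$$
Passing from $\bar x$ to $(t',0)$ and then to $z$, we find $\vartheta_1,\vartheta_2\in[-1,1]$ such that
$$G_1(z)-G_1(\bar x)=H(t')-H(t)+60k^2r-(1+\bar\zeta)B+s+w(t',s)+\vartheta_1ks,\tag{9}$$
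$$G_2(z)-G_2(\bar x)=B-s+\vartheta_2ks.\tag{10}$$

*The point $\bar x$ is efficient.* Suppose that $z=(t',s)\in S\setminus\{\bar x\}$ and $G(z)\le G(\bar x)$ componentwise.

If $t'\ge t$, the third component gives $t'-t\le k(t'-t+s)$. Hence $t'-t\le s$ and $s>0$. Then $G_1(z)-G_1(\bar x)\ge s/2-2ks>0$, a contradiction.

If $t'<t$, then (10) gives $s\ge B/(1+k)\ge(1-k)B$. Some $\tau\in[t',t]$ has $\zeta(\tau)\ge\bar\zeta$, so $w(t',s)\ge s\bar\zeta-k^2r$. By (8) and (9),
$$G_1(z)-G_1(\bar x)>59k^2r+\big[(1+\bar\zeta-k)(1-k)-(1+\bar\zeta)\big]B\ge59k^2r-\tfrac52kB>0,$$
again a contradiction.

*The trade-offs at $\bar x$ are large.* By (8), there are $t_l\uparrow t$ with $H(t_l)-H(t)=o(r_l)$. Here $r_l$, $B_l$ and $\bar\zeta_l$ denote the quantities above for $t'=t_l$. Put $z_l=(t_l,B_l)\in S$, so that $z_l\to\bar x$.

Since $t$ is a Lebesgue point of $\zeta$ and $19k\le\beta'\le21k$, we have $\bar\zeta_l\to\zeta(t)$. In the supremum defining $w(z_l)$, only those $\tau$ with $k^2(t_l-\tau)^2\le B_l$ matter, and they tend to $t$. Upper semicontinuity of $\zeta$ therefore gives $w(z_l)\le(\zeta(t)+o(1))B_l$.

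By (9) and (10), for large $l$ the vector $y=G(z_l)-G(\bar x)$ satisfies
$$y_1\le60k^2r_l+kB_l+o(r_l)\le82k^2r_l,\qquad y_2\le21k^2r_l.$$
Also $y_3\le-r_l+k(r_l+B_l)\le-0.97r_l$. Thus $\xi\cdot y\le-0.9r_l$, and $y_i+100k^2\,\xi\cdot y<0$ for $i=1,2,3$. This means that $y\in-\operatorname{int}D_{100k^2}$. ∎

## 6 Application to problems on metric spaces

When the upper image of a problem is regular, Theorem 2 can be applied in the image space. The constants then do not depend on the decision space.

**Corollary 1** *Let $X$ be a nonempty metric space and let $f:X\to\mathbb R^n$ be $L$-Lipschitz. Suppose that $Y=f(X)+D$ is closed, lies in a translate of $D$, and is convex or semialgebraic. For each $0<k\le L$ there is a $k$-Lipschitz function $h:X\to\mathbb R$ such that*
$$\mathrm E(f+hy_0,X,D)=\mathrm{He}(f+hy_0,X,D)\ne\emptyset.$$
*Each of these solutions is locally efficient for $D_{\bar\rho}$, where $\bar\rho=c_A(k/L)^2$ and $c_A>0$ depends only on $A$.*

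*Proof* Choose $\alpha\ge1$ with $\alpha^{-1}|y|\le\|y\|\le\alpha|y|$, and put $t=k/((p+1)L)$. The linear mapping $\Phi_0(y)=y+t(\xi\cdot y)y_0$ is $2\alpha$-Lipschitz. For $u\in D$ we have $\varphi_1(\Phi_0(u))\ge\|u\|/(1+p)$, so $\varphi_1\circ\Phi_0$ has bounded sublevel sets in $Y$.

Apply Theorem 2 to $\Phi_0$ on $Y$ with perturbation constant $t/\alpha$. We obtain $\Phi=\Phi_0+gy_0$, where $g$ is $t$-Lipschitz for $\|\cdot\|$. For $u\in D$ we have $\xi\cdot u\ge\|u\|$, and hence $\Phi(y+u)-\Phi(y)\in D$. Consequently
$$\Phi(f(X))\subset\Phi(Y)\subset\Phi(f(X))+D,$$
so $\Phi(f(X))$ and $\Phi(Y)$ have the same minimal elements. Thus $\mathrm E(\Phi\circ f,X,D)$ is nonempty, and $f$ maps it into $\mathrm E(\Phi,Y,D)$. Properness passes from $\Phi$ to $\Phi\circ f$, and so does local efficiency for $D_{\bar\rho}$, because $f$ is continuous.

Finally, $\Phi\circ f=f+hy_0$, where $h=t\,\xi\cdot f+g\circ f$ has Lipschitz constant at most $(p+1)tL=k$. ∎

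*Remark 3* The hypotheses hold for every $D$-convex Lipschitz mapping on a nonempty weakly compact convex subset of a Banach space. Indeed, the functions $a_i\cdot f$ are then convex, weakly lower semicontinuous and bounded.

## 7 Conclusions

For a Lipschitz semismooth problem on an admissible subset of $\mathbb R^m$ that has an approximate proper solution, an arbitrarily small Lipschitz correction of the Ekeland perturbation along $y_0\in\operatorname{int}D$ makes all efficient solutions proper. A correction with Lipschitz constant $k$ bounds the local trade-offs by order $k^{-2}$, and this order is optimal in the worst case. For differentiable Lipschitz problems, improper solutions can be unavoidable.

The constant $c_m$ in our proof decreases very quickly with $m$, and we have not determined its true size. The perturbed objective need not be convex or semismooth. We do not know whether convex problems always admit a small perturbation with one global trade-off bound, which Example 2 excludes for nonconvex problems. We also leave open the case of vector equilibrium problems whose bifunction is not of the form $f(y)-f(x)$.
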